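\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\n}{\noindent}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Opt}{\mathscr{A}}
\newcommand{\Eop}{\mathcal{E}}
\newcommand{\Hop}{\mathcal{H}}
\newcommand{\pf}{\smallskip\n{\it Proof.} }
\newcommand{\fine}{~~$\diamond$\smallskip}

\begin{document}

\title{Highly rational crowds in a one--way corridor:\\ uniqueness, causality and a hidden heat equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Priuli's first order mean field game for pedestrians, for crowds depending on one space variable and with the inverse--distance repulsion kept free of cut--offs. We ask which pedestrians determine the equilibrium path of a given one. The costs are assumed to be independent of the crowd and to reward motion in one direction, but they need not be convex. Although the game violates the Lasry--Lions condition, we prove that it has exactly one equilibrium for every horizon and every compactly supported initial distribution. The path of a pedestrian of given rank depends only on its own initial position and on the initial positions of those \emph{behind} it, even if only those in front are felt. When there is no positional running cost, a Legendre transform of the paths solves an obstacle problem for the planar heat equation, with the rank as time, and the density is smooth around almost every path. If moreover the exit cost is linear, we obtain a closed formula. We also show that the equilibrium is strictly Pareto dominated.\\

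\n{\bf Key words.} Crowd dynamics, mean field games, rank interaction, comparison principle, obstacle problem\\

\n{\bf AMS subject classifications.} 49N80, 35Q89, 35B51, 35R35, 91A16
\end{abstract}

\section{Introduction}

In the crowd models of Cristiani, Priuli \& Tosin~\cite{CrPrTo}, a pedestrian moves with velocity $v_b+v_i$. The behavioral part $v_b$ is a control. The interaction part $v_i$ is imposed by the other walkers, and is obtained by integrating a repulsion proportional to $-\xi/|\xi|^2$ over a sensory region, $\xi$ being the position of the other walker relative to the pedestrian. \emph{Basic} pedestrians select $v_b$ as if they were alone, whereas \emph{highly rational} ones foresee the whole evolution and play a Nash equilibrium. Priuli~\cite{Pr} proved that such an equilibrium exists once the repulsion is smoothed, leaving open both uniqueness and the treatment of pedestrians who react differently to their front and to their back.

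The sensory region tells us whom a pedestrian feels. It does not tell us whom the pedestrian's equilibrium path depends on, since all strategies are fixed together by a forward--backward system. Here we ask the second question, for a crowd walking along a corridor.

By a corridor we mean that the density is independent of the transversal coordinate. We keep the singularity of the repulsion and take an infinite sensory radius. Since $\int_\R \xi_1|\xi|^{-2}d\xi_2=\pi\,\mathrm{sign}\,\xi_1$, the interaction velocity generated by a distribution $\sigma$ on $\R$ takes the form
\begin{equation}\label{eq:vi}
v_i[\sigma](x)=\kappa_b\,\sigma((-\infty,x))-\kappa_f\,\sigma((x,+\infty))\,,\qquad \kappa:=\kappa_b+\kappa_f>0\,.
\end{equation}
Isotropic pedestrians have $\kappa_b=\kappa_f$, and a frontal cone of vision gives $\kappa_b=0$. For a probability measure without atoms, \eqref{eq:vi} equals $\kappa\,\sigma((-\infty,x])-\kappa_f$, and the constant is removed by passing to the coordinate $x+\kappa_f t$. In all cases the system of~\cite{Pr} thus becomes
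\begin{equation}\label{eq:mfg}
\left\{
\begin{array}{l}
-\partial_t u+\frac12|\partial_xu|^2-\kappa M\,\partial_xu=g(t,x)\,,\\[3pt]
\partial_t\mu+\partial_x\big(\mu\,(-\partial_xu+\kappa M)\big)=0\,,\qquad M(t,x):=\mu(t)((-\infty,x])\,,\\[3pt]
\mu(0)=\mu_0\,,\qquad u(T,\cdot)=\psi\,.
\end{array}
\right.
\end{equation}
We call $M(t,x)$ the \emph{rank} of the position $x$. The costs $g,\psi$ are taken independent of $\mu$ and decreasing in $x$, so that everybody wants to go right.

Under these assumptions, influence travels only from the back of the crowd to the front. More precisely, \eqref{eq:mfg} behaves as a parabolic equation in which the rank plays the role of time. It obeys a comparison principle, which gives uniqueness with no smallness or convexity condition. For $g=0$ it can be linearized into the heat equation, and it regularizes although it contains no noise. The underlying mechanism is a race. Overtaking improves one's drift, so in equilibrium each pedestrian hurries just enough to make overtaking unattractive to those behind. Nobody overtakes, and the extra effort is wasted.

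The usual routes to global uniqueness are Lasry--Lions monotonicity~\cite{LL}, which fails here (Remark~\ref{rem:LL}), and displacement monotonicity~\cite{MM}, which requires convexity and smoothness that we do not have. Games with rank--based rewards have mostly been studied in stochastic settings, see~\cite{BZ1,BZ2,NZ}. The closest deterministic work we know is by Almadeh, Bakaryan, Gomes \& \"U\c{c}er~\cite{ABGU}, on a planning problem with the rank added to the running cost. That coupling is monotone. They prove uniqueness of classical solutions with positive density, and existence in a larger $BV$ class. In~\eqref{eq:mfg} the rank multiplies $\partial_xu$, and we obtain existence and uniqueness in one and the same class, allowing vacuum and initial atoms.

Several ingredients have precedents. In static status games~\cite{HK}, the equilibrium solves an ordinary differential equation started from the lowest type, and it is wasteful; our results can be read as a version of this for paths. Lattice arguments are standard in submodular games~\cite{DFFN}. For $g=0$, the pair $(\partial_xu,M)$ solves a quasilinear system of Jordan block type, and the hodograph transform is known to relate smooth local solutions of such systems to linear parabolic equations~\cite{KO,Pa}. Our task is to justify this for Nash equilibria, which have no a priori smoothness. For games with local coupling, hodograph and Lagrangian coordinates lead instead to elliptic equations~\cite{BGU,CMP,Mu}. The main new tool is a version of the Lasry--Lions argument with an exponential weight in the rank (Lemma~\ref{lem:key}).

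Section~\ref{sec:main} contains the statements. Existence and comparison are proved in Section~\ref{sec:proof1}, and the structure of the equilibrium is analyzed in Section~\ref{sec:proof2}. Section~\ref{sec:fine} gives an extension and some open problems.

\section{Main results}\label{sec:main}

Throughout the paper, $T>0$ and $\kappa>0$ are arbitrary and the data satisfy the following conditions.
\begin{description}
\item{\bf (H)} $\mu_0$ is a probability measure on $\R$ with compact support. The costs $g\in C^2([0,T]\times\R)$ and $\psi\in C^2(\R)$ satisfy, for some constants $a,C>0$,
$$
-C\le\partial_xg\le0\,,\qquad\qquad -C\le\psi'\le-a\,.
$$
\end{description}
Given a weakly continuous curve $\mu$ of probability measures, the cost of a path $\gamma\in H^1(0,T)$ is
\begin{equation}\label{eq:cost}
J_\mu(\gamma):=\int_0^T\Big(\frac12\big|\dot\gamma-\kappa M(t,\gamma)\big|^2+g(t,\gamma)\Big)dt+\psi(\gamma(T))\,.
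\end{equation}
A path is \emph{optimal} if it minimizes $J_\mu$ among the paths with the same initial point. We understand~\eqref{eq:mfg} in the Lagrangian sense, as in~\cite{CC}.

\begin{defn}\label{defn:sol} The curve $\mu$ is an \emph{equilibrium} if $\mu(0)=\mu_0$, if $\mu(t)$ has no atoms for a.e.\ $t$, and if there is a probability measure $\eta$ on $C([0,T])$, concentrated on optimal paths for $J_\mu$, under which $\gamma(t)$ has law $\mu(t)$ for every $t$.
\end{defn}

\n The function $u$ is then the value function of~\eqref{eq:cost}, so it is determined by $\mu$. Atoms are excluded because the repulsion is undefined at distance zero.

We also consider smoothed games, where $\kappa M(t,\cdot)$ is replaced by $K_\ve*\mu(t)$ and the condition on atoms is dropped. The kernels are as follows.
\begin{description}
\item{\bf (K)} $K_\ve\in C^1(\R)$, $K_\ve\to\kappa\one_{(0,\infty)}$ locally uniformly in $\R\setminus\{0\}$ as $\ve\to0$, and for some $C$ independent of $\ve$ there hold $|K_\ve|\le C$ and $K_\ve'\ge(C\ve)^{-1}\one_{[-\ve,\ve]}-C$.
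\end{description}
An example is $\frac\kappa2\big(1+x/\sqrt{x^2+\ve^2}\big)$, which comes from replacing $|\xi|^2$ by $|\xi|^2+\ve^2$. A smooth cut--off at a radius $R_\ve\to\infty$ is also allowed. The solutions constructed in~\cite{Pr} are carried by optimal paths, so they are equilibria of the corresponding smoothed games.

\begin{thm}\label{thm:wp} Assume {\bf (H)}. Then there is exactly one equilibrium $\mu$. For a.e.\ $t$ it has a density $\rho(t,\cdot)$, and $\int_0^Tt\,\|\rho(t,\cdot)\|_{L^2}^2\,dt<\infty$. Under {\bf (K)} the smoothed games have equilibria, and any choice of them converges to $\mu$ as $\ve\to0$, in the $1$--Wasserstein distance and uniformly in time.
\end{thm}

The pedestrian of rank $m\in(0,1)$ is the curve of quantiles
$$
X_m(t):=\min\{x~;~M(t,x)\ge m\}\,,
$$
and we set $X_{m+}:=\lim_{n\downarrow m}X_n$ for $m\in[0,1)$. We will see that all these curves are optimal paths.

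\begin{thm}\label{thm:comp} Let $X,\tilde X$ be the equilibria for data $(\mu_0,g,\psi)$ and $(\tilde\mu_0,\tilde g,\tilde\psi)$ satisfying {\bf (H)}, with $\partial_x\tilde g\le\partial_xg$ and $\tilde\psi'\le\psi'$. Let $\bar m\in(0,1]$. If $X_m(0)\le\tilde X_m(0)$ for all $m<\bar m$, then $X_m\le\tilde X_m$ on $[0,T]$ for all $m<\bar m$.

In particular, for fixed costs, the path $X_m$ is determined by the positions $X_n(0)$ with $n\le m$.
\end{thm}

Next we introduce, for $\alpha>0$ and $m\in(0,1)$, a Legendre transform of the paths and an obstacle:
\begin{align*}
Z(\alpha,m)&:=\max_{0\le t\le T}\big\{X_m(t)-(\alpha+\kappa m)\,t\big\}\,,\\
O(\alpha,m)&:=\max\big\{X_{m+}(0)\,,~X_{m+}(T)-(\alpha+\kappa m)\,T\big\}\,.
\end{align*}
The obstacle involves only the initial and final distributions, and $Z\ge O$ except at countably many ranks. The relevant equation is
\begin{equation}\label{eq:heat}
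\partial_mZ=\kappa\,\partial_\alpha(\alpha\,\partial_\alpha Z)\,.
\end{equation}
If we write $\alpha=|z|^2$ with $z\in\R^2$, this is the heat equation $\partial_mZ=\frac\kappa4\Delta_zZ$.

\begin{thm}\label{thm:heat} Assume {\bf (H)} and $g=0$. Then the following facts hold.
\begin{description}
\item{\it (i)} $X_m(t)=\kappa mt+\inf_{\alpha\ge a}\{Z(\alpha,m)+\alpha t\}$.
\item{\it (ii)} $Z$ is a viscosity supersolution of~\eqref{eq:heat} in $(0,\infty)\times(0,1)$, and a smooth solution in the open set $\Omega:=\{Z>O\}$.
\item{\it (iii)} For a.e.\ $m$, the path $X_m$ is smooth in $(0,T)$, and $\mu$ has a positive $C^\infty$ density in a neighborhood of $\{(t,X_m(t))\,;\,0<t<T\}$.
\end{description}
\end{thm}

For a linear exit cost the final distribution can be eliminated. Let $A$ be the squared Bessel process reflected at the level $a$,
$$
dA_s=\kappa\,ds+\sqrt{2\kappa A_s}\,dB_s+d\ell_s\,,\qquad A_0=\alpha\ge a\,,\qquad\ell_0=0\,,
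$$
where $B$ is a Brownian motion and $\ell$ increases only when $A=a$. Let $q(m):=X_{m+}(0)$ be the right--continuous quantile function of $\mu_0$.

\begin{thm}\label{thm:lin} Assume {\bf (H)}, $g=0$ and $\psi(x)=-ax$. Then, for $\alpha\ge a$ and $m\in(0,1)$,
\begin{equation}\label{eq:stop}
Z(\alpha,m)=\sup_{0<\tau\le m}\mathbb{E}\big[\,q(m-\tau)+T\ell_\tau\,\big]\,,
\end{equation}
where $\tau$ ranges over stopping times. For every $t>0$, the measure $\mu(t)$ has a density bounded by $1/(\kappa t)$.
\end{thm}

\begin{rem} Formula~\eqref{eq:stop} shows that those behind do matter. If all ranks up to $m$ start at the origin, then $Z(\cdot,m)=T\,\mathbb{E}\ell_m$. If the ranks below $m-\delta$ are moved far enough back, this drops to $T\,\mathbb{E}\ell_\delta$.
\end{rem}

Highly rational dynamics are proposed in~\cite{Pr} as a target for crowd control. In our setting they are worse, for almost every pedestrian, than another admissible evolution.

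\begin{thm}\label{thm:loss} Assume {\bf (H)}. There are paths $Y_m$, with $Y_m(0)=X_m(0)$ and $Y_m<Y_n$ on $(0,T)$ for $m<n$, such that, denoting by $\nu(t)$ the law of $m\mapsto Y_m(t)$,
$$
\Lambda(m):=J_\mu(X_m)-J_\nu(Y_m)>0\qquad\mbox{for a.e. }m\,.
$$
If $g=0$ and $\psi(x)=-ax$, then $Y$ is the basic behavior $v_b\equiv a$, and for $T\ge1$
$$
a\kappa mT-C'\sqrt T\le\Lambda(m)\le a\kappa mT\,,
$$
where $C'$ depends only on $a$, $\kappa$ and the diameter of $\mathrm{supp}\,\mu_0$. If in addition $\mu_0$ is a Dirac mass, then $\Lambda(m)=a\kappa mT$ for every $T$.
\end{thm}

\n The quantity $a\kappa mT$ is what a basic pedestrian of rank $m$ gains over the last one, thanks to a better drift. On long horizons, foresight cancels this gain to leading order.

\section{Proof of Theorems~\ref{thm:wp} and~\ref{thm:comp}}\label{sec:proof1}

After dividing lengths by $\kappa$ and costs by $\kappa^2$, we assume from now on that $\kappa=1$. We write
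$$
L(v,r):=\tfrac12(v-r)^2\,.
$$
Subsection~\ref{sec:paths} describes the optimal paths of an arbitrary equilibrium, subsection~\ref{sec:comp} compares two equilibria, and subsection~\ref{sec:exist} constructs one.

\subsection{Optimal paths}\label{sec:paths}

Fix an equilibrium $\mu$, put $J=J_\mu$, and let $\Opt$ be the set of optimal paths starting in $\mathrm{supp}\,\mu_0$. Note that $M(t,\cdot)$ is continuous for a.e.\ $t$.

\begin{lem}\label{lem:order} The set $\Opt$ is bounded in $H^1$ and compact in $C([0,T])$, and it contains all the curves $X_m$ and $X_{m+}$. In particular, $X_n\to X_m$ as $n\uparrow m$ and $X_n\to X_{m+}$ as $n\downarrow m$, uniformly in time. There holds $X_m=X_{m+}$ except for countably many $m$. Finally, for a.e.\ $t$,
\begin{equation}\label{eq:rank}
M(t,X_m(t))=M(t,X_{m+}(t))=m\qquad\mbox{for all }m\,.
\end{equation}
\end{lem}

\pf Comparing $\gamma\in\Opt$ with a constant path gives $\frac12\int|\dot\gamma-M|^2\le\frac T2+C(1+T)\|\dot\gamma\|_{L^1}$, whence the $H^1$ bound. Let $\gamma_k\in\Opt$ converge uniformly to $\gamma$. Then $M(\cdot,\gamma_k)\to M(\cdot,\gamma)$ in $L^2$, and for every path $\sigma$ with $\sigma(0)=\gamma(0)$
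\begin{equation}\label{eq:closed}
J(\gamma)\le\liminf_k J(\gamma_k)\le\lim_k J\big(\sigma+\gamma_k(0)-\gamma(0)\big)=J(\sigma)\,.
\end{equation}
So $\Opt$ is compact. The identity $J(\gamma\wedge\gamma')+J(\gamma\vee\gamma')=J(\gamma)+J(\gamma')$ shows that $\Opt$ is closed under pointwise minimum and maximum.

Choose $\gamma_1,\gamma_2,\ldots\in\Opt$ whose empirical measures converge weakly to $\eta$. The pointwise $\lceil Nm\rceil$--th smallest of $\gamma_1,\ldots,\gamma_N$ is a minimum of maxima, hence it lies in $\Opt$. For $m$ outside a countable set, $n\mapsto X_n(t)$ is continuous at $m$ for all rational $t$, and then these order statistics converge to $X_m(t)$ at rational times. By compactness they converge uniformly to a path $\xi_m\in\Opt$. For the remaining $m$, define $\xi_m\in\Opt$ as a limit from the left.

The family $\xi$ is equicontinuous and agrees with $X$ at rational times. Thus, for every $t$, the map $m\mapsto\xi_m(t)$ is nondecreasing and left--continuous and has law $\mu(t)$. This means that $\xi=X$. The monotone function $m\mapsto\int X_m\,dt$ has countably many jumps, and~\eqref{eq:rank} holds whenever $\mu(t)$ has no atoms.\fine

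The next lemma expresses the fact that being further ahead never hurts.

\begin{lem}\label{lem:ahead} Let $\gamma$ be $X_m$ or $X_{m+}$, and let $\alpha:=\dot\gamma-m$ be its control.
\begin{description}
\item{\it (i)} If $\sigma\in H^1$ and $\beta\in L^2$ satisfy $\sigma(0)=\gamma(0)$ and $\dot\sigma\le\beta+M(t,\sigma)$ a.e., then
$$
J(\gamma)\le\int_0^T\Big(\frac12\beta^2+g(t,\sigma)\Big)dt+\psi(\sigma(T))\,.
$$
\item{\it (ii)} There holds $\alpha\ge a$ a.e.
\item{\it (iii)} For every nonzero $\chi\in C^1_c(0,T)$ with $\chi\ge0$,
\begin{equation}\label{eq:var}
\int_0^T\big(\alpha\dot\chi+\partial_xg(t,\gamma)\chi\big)\,dt\ge0\,,
\end{equation}
and $\gamma$ is concave. For a.e.\ $m$, all the inequalities~\eqref{eq:var} are strict and $\gamma$ is strictly concave.
\end{description}
\end{lem}

\pf {\it (i)} By Carath\'eodory's theorem, the problem $\dot y=\beta+M(t,y\vee\sigma)$, $y(0)=\sigma(0)$, has a solution. It satisfies $\dot y\ge\dot\sigma$, so $y\ge\sigma$ and its control is $\beta$. Now use $J(\gamma)\le J(y)$ and the monotonicity of $g$ and $\psi$.

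\n{\it (ii)} Apply {\it (i)} with $\beta=\alpha\vee a$ and $\sigma=\gamma+\int_0^t(a-\alpha)_+$. This gives
$$
0\le\int_{\{\alpha<a\}}\Big(\frac{a^2-\alpha^2}2-a(a-\alpha)\Big)dt=-\frac12\int_0^T(a-\alpha)_+^2\,dt\,.
$$

\n{\it (iii)} Take $\sigma=\gamma+\ve\chi$ and $\beta=\alpha+\ve\dot\chi-\delta_\ve$, where $\delta_\ve:=\min\{M(t,\sigma)-m,a\}\ge0$. If $\ve|\dot\chi|\le a/4$, part {\it (ii)} yields
$$
\tfrac12\beta^2-\tfrac12\alpha^2\le\ve\alpha\dot\chi+\tfrac12\ve^2\dot\chi^2-\tfrac a4\,\delta_\ve\,.
$$
By {\it (i)} and Fatou's lemma, the left side of~\eqref{eq:var} is at least $\frac a4\int\liminf_{\ve\downarrow0}(\delta_\ve/\ve)\,dt\ge0$.

By Fubini's theorem, for a.e.\ $m$ the monotone map $n\mapsto X_n(t)$ has a finite derivative $d(t)$ at $m$ for a.e.\ $t$. At such times $\liminf\delta_\ve/\ve\ge\chi(t)/(1+d(t))$, so~\eqref{eq:var} is strict. Since $\partial_xg\le0$, \eqref{eq:var} implies that $\alpha$ is nonincreasing, and the strict version implies that it is constant on no interval.\fine

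\subsection{The comparison principle}\label{sec:comp}

We state the key lemma for general families of paths, because we will also apply it locally. Below, $|\cdot|$ applied to a set is its Lebesgue measure.

\begin{lem}\label{lem:key} Let $m_0<m_1\le m_2$. Let $(U_m)_{m_0<m<m_1}$ and $(V_n)_{m_0<n<m_2}$ be bounded in $H^1(t_0,t_1)$ and nondecreasing in the rank. Assume that $U_m(t_0)\le V_m(t_0)$ for all $m\in(m_0,m_1)$, and that $\dot V_n-n\ge b$ for all $n$, with a constant $b>0$. For $m\in(m_0,m_1)$ put
\begin{align*}
r_m^+(t)&:=m+\big|\{n\in(m,m_2)\,;\,V_n(t)<U_m(t)\}\big|\,,\\
r_m^-(t)&:=m-\big|\{n\in(m_0,m)\,;\,U_n(t)>V_m(t)\}\big|\,,\\
D(m)&:=\int_{\{U_m>V_m\}}\Big(L(\dot U_m,r^+_m)-L(\dot U_m,m)+L(\dot V_m,r^-_m)-L(\dot V_m,m)\Big)dt\,.
\end{align*}
If $D\ge0$, then $U_m\le V_n$ on $[t_0,t_1]$ whenever $m<n$.
\end{lem}

\pf Outside $\{U_m>V_m\}$ we have $r^\pm_m=m$, so the integral defining $D$ may be taken over $(t_0,t_1)$. For $m<n$ let $S_{m,n}:=\{t\,;\,U_m(t)>V_n(t)\}$. Since $\partial_rL(v,r)=r-v$ and the families are ordered,
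\begin{align*}
L(\dot U_m,r_m^+)-L(\dot U_m,m)&=\int_m^{m_2}\one_{S_{m,n}}\,(n-\dot U_m)\,dn\,,\\
L(\dot V_n,r_n^-)-L(\dot V_n,n)&=\int_{m_0}^n\one_{S_{m,n}}\,(\dot V_n-m)\,dm\,.
\end{align*}
Set $w(m):=e^{-m/b}$ for $m<m_1$ and $w(m):=0$ otherwise. Then
\begin{equation}\label{eq:double}
0\le\int_{m_0}^{m_1}wD\,dm=\int_{m_0}^{m_1}\!\!\int_m^{m_2}I_{m,n}\,dn\,dm\,,
\end{equation}
where
$$
I_{m,n}:=\int_{S_{m,n}}\Big(w(m)(n-\dot U_m)+w(n)(\dot V_n-m)\Big)dt\,.
$$
Because $U_m(t_0)\le V_n(t_0)$, we have $\int_{S_{m,n}}(\dot U_m-\dot V_n)\,dt=(U_m-V_n)_+(t_1)\ge0$. With $\beta:=\dot V_n-n\ge b$ it follows that
$$
I_{m,n}\le\int_{S_{m,n}}\!\!\Big(w(n)(\beta+n-m)-w(m)\beta\Big)dt
\le w(m)\Big[e^{-\frac{n-m}b}\Big(1+\frac{n-m}b\Big)-1\Big]\int_{S_{m,n}}\!\!\beta\,dt\,.
$$
The square bracket is strictly negative. By~\eqref{eq:double}, the relatively open set $S_{m,n}$ is therefore empty for a.e.\ pair. It is then empty for every pair, because $S_{m,n}\subseteq S_{m',n'}$ when $m<m'<n'<n$.\fine

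\n{\it Proof of Theorem~\ref{thm:comp}.} We allow $X$ and $\tilde X$ to be arbitrary equilibria for their data, so that uniqueness follows as well. Apply Lemma~\ref{lem:key} on $[0,T]$ with $U=X$, $V=\tilde X$ and $(m_0,m_1,m_2)=(0,\bar m,1)$. The lower bound on $\dot V_n-n$ is Lemma~\ref{lem:ahead}{\it (ii)}. For a.e.\ $t$ in $E:=\{X_m>\tilde X_m\}$,
$$
r_m^+(t)=\tilde M(t,X_m(t))\,,\qquad\qquad r_m^-(t)=M(t,\tilde X_m(t))\,.
$$
Add the inequalities $J(X_m)\le J(X_m\wedge\tilde X_m)$ and $\tilde J(\tilde X_m)\le\tilde J(X_m\vee\tilde X_m)$. The result is
$$
D(m)\ge\int_E\int_{\tilde X_m(t)}^{X_m(t)}\partial_x(g-\tilde g)\,dx\,dt+\int_{(X_m\wedge\tilde X_m)(T)}^{X_m(T)}(\psi-\tilde\psi)'\,dx\ge0\,.
$$
Hence $X_m\le\tilde X_n$ for $m<n<\bar m$, and we let $m\uparrow n$. For the last assertion, exchange the two equilibria and use left continuity in the rank.\fine

\begin{rem}\label{rem:LL} The weight cannot be dropped. With $w\equiv1$ and all ranks included, one has $I_{m,n}=(n-m)|S_{m,n}|-(U_m-V_n)_+(T)$. Take two distinct ordered crowds without atoms, with the same initial and final positions, and let $\eta,\tilde\eta$ be their laws on paths. Adding the identity in~\eqref{eq:double} to its symmetric counterpart gives $\int(J_\mu-J_{\tilde\mu})\,d(\eta-\tilde\eta)<0$. This is the opposite of the Lasry--Lions condition.
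\end{rem}

\subsection{Existence and removal of the smoothing}\label{sec:exist}

Each smoothed game has an equilibrium by the usual argument (cf.~\cite{CC}). As in Lemma~\ref{lem:order}, all optimal paths starting in $\mathrm{supp}\,\mu_0$ lie in a compact set $\Gamma\subset C([0,T])$, bounded in $H^1$ and independent of $\ve$ and of the crowd. Consider the compact convex set of probability measures on $\Gamma$ with initial law $\mu_0$. To each element, associate those which are concentrated on its optimal paths. This correspondence has nonempty convex values, and its graph is closed by the argument in~\eqref{eq:closed}. The Kakutani--Fan--Glicksberg theorem provides a fixed point.

Now let $\mu_\ve$ be any equilibria of the smoothed games, with path measures $\eta_\ve$, and put $F_\ve(t,\cdot):=K_\ve*\mu_\ve(t)$. Along an optimal path, the control $\alpha=\dot\gamma-F_\ve(t,\gamma)$ satisfies
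$$
\dot\alpha=-\alpha\,\partial_xF_\ve+\partial_xg\le-\alpha\,\partial_xF_\ve\,,\qquad\qquad\alpha(T)=-\psi'(\gamma(T))\ge a\,.
$$
Therefore
$$
\alpha(t)\ge a\exp\int_t^T\partial_xF_\ve(s,\gamma(s))\,ds\ge a\int_t^T\partial_xF_\ve(s,\gamma(s))\,ds\,.
$$
Integrate in $t$ and with respect to $\eta_\ve$. By the $H^1$ bound,
$$
\sup_\ve\int_0^Ts\iint K_\ve'(x-y)\,d\mu_\ve(s)(x)\,d\mu_\ve(s)(y)\,ds<\infty\,.
$$
The densities $\rho_\ve(s,x):=\ve^{-1}\mu_\ve(s)([x-\ve,x])$ satisfy
$$
\|\rho_\ve(s,\cdot)\|^2_{L^2}\le\ve^{-1}\big(\mu_\ve(s)\otimes\mu_\ve(s)\big)\big(\{|x-y|\le\ve\}\big)\,.
$$
So, by {\bf (K)}, the integrals $\int_0^Ts\|\rho_\ve(s,\cdot)\|_{L^2}^2ds$ are bounded uniformly in $\ve$.

Let $\eta$ be a weak limit of $\eta_\ve$ along a sequence $\ve\to0$, with marginals $\mu(t)$. By equicontinuity, $\mu_\ve(t)\to\mu(t)$ uniformly in $t$, and $\rho_\ve(t,\cdot)$ has the same weak limit. Lower semicontinuity and Fatou's lemma give the $L^2$ estimate in Theorem~\ref{thm:wp}. In particular, $\mu(t)$ has no atoms for a.e.\ $t$.

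At such times, {\bf (K)} implies that $F_\ve(t,x_\ve)\to M(t,x)$ whenever $x_\ve\to x$. Each $\gamma\in\mathrm{supp}\,\eta$ is a uniform limit of optimal paths of the smoothed games, so the argument in~\eqref{eq:closed} shows that it is optimal for $J_\mu$. Thus $\mu$ is an equilibrium. By uniqueness the whole family converges, and Theorem~\ref{thm:wp} is proved.\fine

\section{Proof of Theorems~\ref{thm:heat}, \ref{thm:lin} and~\ref{thm:loss}}\label{sec:proof2}

We keep $\kappa=1$, and we assume $g=0$ until subsection~\ref{sec:loss}.

\subsection{The equation for the paths}

For a smooth equilibrium, the optimality condition is $\dot\alpha=-\alpha\rho$, where $\rho=1/\partial_mX$. It can be written as $\Eop X=0$, with
$$
\Eop\phi:=\partial_m\phi\;\partial_t^2\phi+\partial_t\phi-m\,.
$$
We show that this equation always holds in the viscosity sense.

\begin{prop}\label{prop:visc} Let $\phi(t,m)=\phi_m(t)$ be smooth near $P=(t_*,m_*)\in(0,T)\times(0,1)$, with $\partial_m\phi(P)>0$.
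\begin{description}
\item{\it (i)} If $X_{m+}(t)-\phi_m(t)$ has a local maximum at $P$, then $\Eop\phi(P)\ge0$.
\item{\it (ii)} If $X_m(t)-\phi_m(t)$ has a local minimum at $P$ relative to $\{m\le m_*\}$, then $\Eop\phi(P)\le0$.
\end{description}
\end{prop}

\pf Near $P$ the curves $\phi_m$ foliate a region of the $(t,x)$ plane, and we use them as a Weierstrass field. Define $N(t,x)$ by $\phi(t,N)=x$, and put $\beta(t,x):=\partial_t\phi(t,N)-N$. Then
$$
\partial_t\beta+\partial_x\big(\tfrac12\beta^2+N\beta\big)=\frac{\Eop\phi}{\partial_m\phi}(t,N)=:e(t,x)\,.
$$
Also, $L(v,N)\ge\beta v-\frac12\beta^2-N\beta$, with equality for $v=\beta+N$. Hence every $H^1$ path $\gamma$ satisfies, a.e.\ while it is in the foliated region,
\begin{equation}\label{eq:calib}
L\big(\dot\gamma,N(t,\gamma)\big)-L(\dot\phi_m,m)\ge\frac d{dt}\int_{\phi_m}^{\gamma}\beta\,dx-\int_{\phi_m}^\gamma e\,dx\,.
\end{equation}
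On the other hand, let $E$ be an open set of times, relatively compact in $(0,T)$, on whose boundary $X_m=\phi_m$. Replacing $X_m$ by $\phi_m$ on $E$, optimality gives
\begin{equation}\label{eq:swap}
\int_E\Big(L\big(\dot\phi_m,M(t,\phi_m)\big)-L(\dot X_m,m)\Big)dt\ge0\,.
\end{equation}

\n{\it (i)} Suppose that $\Eop\phi(P)<0$. By Lemma~\ref{lem:ahead}{\it (ii)}, $\partial_t\phi(P)\ge m_*+a$. Add to $\phi$ the function $(t-t_*)^4+(m-m_*)^2$ and a suitable constant. We then find a rectangle $[t_0,t_1]\times[m_0,m_1]$ around $P$ on which $\partial_m\phi>0$, $\Eop\phi<0$ and $\partial_t\phi-m\ge a/2$, and such that $X_{m+}<\phi_m$ on its boundary, while $X_{m_*+}(t_*)>\phi(P)$.

Use Lemma~\ref{lem:key} with $U=X$, $V=\phi$ and $m_2=m_1$. On $E:=\{t\in(t_0,t_1)\,;\,X_m>\phi_m\}$ we have
$$
X_{m_0}<\phi_m<X_m<\phi_{m_1}\,.
$$
Hence $r_m^+=N(t,X_m)$ and $r_m^-=M(t,\phi_m)$ a.e.\ on $E$. Integrate~\eqref{eq:calib} over $E$ with $\gamma=X_m$. The total derivative contributes zero, and the last term contributes a nonnegative amount because $e<0$. Adding~\eqref{eq:swap}, we get $D(m)\ge0$. So $X_m\le\phi_n$ for $m<n$, and letting $m,n\downarrow m_*$ gives a contradiction.

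\n{\it (ii)} Suppose that $\Eop\phi(P)>0$. Subtract the same function from $\phi$ and add a constant. We then find a rectangle $[t_0,t_1]\times[m_0,m_*]$ on which $\partial_m\phi>0$ and $\Eop\phi>0$, and such that $\phi_m<X_m$ on the three sides $t=t_0$, $t=t_1$, $m=m_0$, while $\phi(P)>X_{m_*}(t_*)$.

Use Lemma~\ref{lem:key} with $U=\phi$, $V=X$, $m_1=m_*$, $m_2=1$ and $b=a$. On $E:=\{t\in(t_0,t_1)\,;\,\phi_m>X_m\}$ we have $\phi_{m_0}<X_m<\phi_m$. Hence $r^-_m=N(t,X_m)$ and $r^+_m=M(t,\phi_m)$ a.e.\ on $E$. Now $e>0$ and $X_m<\phi_m$, so~\eqref{eq:calib} and~\eqref{eq:swap} again give $D(m)\ge0$. Therefore $\phi_m\le X_{m_*}$ for $m<m_*$, and letting $m\uparrow m_*$ gives a contradiction.\fine

\subsection{The heat equation}

Let $Z^+$ be defined as $Z$, with $X_{m+}$ in place of $X_m$. By Lemma~\ref{lem:order}, $Z$ is lower semicontinuous, while $Z^+$ and $O$ are upper semicontinuous. Both $Z$ and $Z^+$ are convex in $\alpha$, with slopes in $[-T,0]$. Put $\Hop\zeta:=\partial_m\zeta-\partial_\alpha(\alpha\,\partial_\alpha\zeta)$.

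\begin{lem}\label{lem:dual} Let $\zeta$ be smooth near $Q=(\alpha_*,m_*)\in(0,\infty)\times(0,1)$.
\begin{description}
\item{\it (i)} If $Z^+-\zeta$ has a local maximum at $Q$ and $Z^+(Q)>O(Q)$, then $\Hop\zeta(Q)\le0$.
\item{\it (ii)} If $Z-\zeta$ has a local minimum at $Q$ relative to $\{m\le m_*\}$, then $\Hop\zeta(Q)\ge0$.
\end{description}
\end{lem}

\pf We may assume that the extremal value is zero. We use the coordinates $(v,m)$, with $v=\alpha+m$. In these coordinates $\Hop=\partial_m-(v-m)\partial_v^2$, and $Z(v,m)=\max_t\{X_m(t)-vt\}$ is defined for all $v\in\R$ and nondecreasing in $m$.

Whenever $\partial_v^2\zeta(Q)>0$, set $t_*:=-\partial_v\zeta(Q)$ and
$$
\phi(t,m):=\min_{|v-v_*|\le\delta}\{\zeta(v,m)+vt\}\,,
$$
with $\delta$ small. This function is smooth near $P=(t_*,m_*)$. At $P$ it satisfies $\partial_t\phi=v_*$, $\partial_m\phi=\partial_m\zeta(Q)$ and $\partial_t^2\phi=-1/\partial_v^2\zeta(Q)$. Therefore
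\begin{equation}\label{eq:legendre}
\Eop\phi(P)=-\,\Hop\zeta(Q)\big/\partial_v^2\zeta(Q)\,.
\end{equation}

\n{\it (i)} Suppose that $\Hop\zeta(Q)>0$. Convexity of $Z^+$ gives $\partial_v^2\zeta(Q)\ge0$. Adding a small multiple of $(v-v_*)^2$, we may assume that $\partial_v^2\zeta(Q)>0$, and then $\partial_m\zeta(Q)>0$. Any time that realizes the maximum in $Z^+(Q)$ equals $t_*$, and $t_*\in(0,T)$ because $Z^+(Q)>O(Q)$. From $X_{m+}(t)\le Z^+(v,m)+vt$ we get $X_{m+}\le\phi_m$ near $P$, with equality at $P$. Proposition~\ref{prop:visc}{\it (i)} now contradicts~\eqref{eq:legendre}.

\n{\it (ii)} Suppose that $\Hop\zeta(Q)<0$. Monotonicity of $Z$ in $m$ gives $\partial_m\zeta(Q)\ge0$, so $\partial_v^2\zeta(Q)>0$. Adding a small positive multiple of $m-m_*$, we may assume that $\partial_m\zeta(Q)>0$. The convex function $v\mapsto Z(v,m_*)+vt_*$ has a strict minimum at $v_*$, which forces $t_*\in(0,T)$.

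By left continuity in the rank, for $(t,m)$ near $P$ with $m\le m_*$, the function $v\mapsto Z(v,m)+vt$ still attains its minimum in $|v-v_*|\le\delta$. This minimum is $X_m(t)$, because $X_m$ is concave. So $X_m(t)\ge\phi_m(t)$ at these points, with equality at $P$. Proposition~\ref{prop:visc}{\it (ii)} now contradicts~\eqref{eq:legendre}.\fine

\n{\it Proof of Theorem~\ref{thm:heat}.} Part {\it (i)} is Legendre duality for the concave function $X_m(t)-mt$, whose slopes are at least $a$.

\n{\it (ii)} The supersolution property is Lemma~\ref{lem:dual}{\it (ii)}. Around any point of $\Omega$, take a closed rectangle contained in $\Omega$ whose lowest rank $m_0$ satisfies $X_{m_0}=X_{m_0+}$. On its parabolic boundary, approximate $Z$ from below and $Z^+$ from above by monotone sequences of continuous functions. Let $H_k$ and $H^k$ be the classical solutions of~\eqref{eq:heat} with these boundary values.

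By Lemma~\ref{lem:dual}, $H_k\le Z\le Z^+\le H^k$ inside the rectangle. On the parabolic boundary, $Z$ and $Z^+$ differ only at countably many lateral points, and these have zero caloric measure. Hence $H^k-H_k\to0$ in the interior. So $Z$ is a bounded monotone limit of solutions, and thus a smooth solution.

\n{\it (iii)} Let $m$ be such that $X_m=X_{m+}$ is strictly concave. This holds for a.e.\ $m$ by Lemma~\ref{lem:ahead}. The section of $\Omega$ at this rank is the interval
$$
\dot X_m(T-)-m<\alpha<\dot X_m(0+)-m\,,
$$
on which the maximizing time $-\partial_\alpha Z$ takes every value in $(0,T)$. In $\Omega$, the function $\omega:=\partial_\alpha^2Z\ge0$ solves $\partial_m\omega=\alpha\,\partial_\alpha^2\omega+3\,\partial_\alpha\omega$. If it vanished at one point of the section, the strong maximum principle would make it vanish on the whole section, which is impossible. So $\omega>0$ there.

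Fix $t\in(0,T)$. For $(s,n)$ near $(t,m)$, the equation $\partial_\alpha Z(\alpha,n)=-s$ defines a smooth function $\alpha(s,n)$, and by {\it (i)}
$$
X_n(s)=Z(\alpha,n)+(\alpha+n)s\,,\qquad\qquad\partial_nX_n(s)=\partial_mZ-\partial_\alpha Z=\alpha\,\omega>0\,.
$$
Inverting $n\mapsto X_n(s)$, we find that $M$ is smooth near $(t,X_m(t))$, with $\partial_xM>0$.\fine

\subsection{Linear exit cost}

We now prove Theorem~\ref{thm:lin}. If $\gamma$ is $X_m$ or $X_{m+}$, with control $\alpha$, then
\begin{equation}\label{eq:lincost}
J(\gamma)=\frac12\int_0^T(\alpha-a)^2dt-amT-\frac{a^2T}2-a\gamma(0)\,,\qquad\quad
\frac12\int_0^T(\alpha-a)^2dt\le amT\,.
\end{equation}
The identity is a direct computation. The inequality is Lemma~\ref{lem:ahead}{\it (i)} with $\beta=a$ and $\sigma=\gamma(0)+at$. In particular $X_{0+}(t)=q(0)+at$, and for $\alpha\ge a$ we set $Z(\alpha,0):=Z^+(\alpha,0)=q(0)$.

\begin{lem}\label{lem:final} For every $m\in[0,1)$ there holds $\dot X_{m+}(T-)=m+a$.
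\end{lem}

\pf Only the upper bound needs proof. Let $x:=X_{m+}(T)$ and $r:=\mu(T)((-\infty,x))\le m$. Then $X_{r+}\le X_{m+}$, with equality at $T$. Hence $\dot X_{m+}(T-)\le\dot X_{r+}(T-)=:r+\bar\alpha$, and it suffices to show that $\bar\alpha\le a$.

For $\lambda,\delta>0$, compare $X_{r+}$ with the path $X_{r+}(t)-\lambda(t-T+\delta)_+$. On $[T-\delta,T]$ the rank of this path is at most $r$ a.e. By weak continuity of $\mu$, it is also at least $r-o(1)$ as $\delta\to0$. Dividing the difference of the costs by $\delta$ and letting $\delta\to0$, we get $\frac12(\bar\alpha-\lambda)^2-\frac12\bar\alpha^2+a\lambda\ge0$. Now divide by $\lambda$ and let $\lambda\to0$.\fine

For $f$ bounded and continuous on $[a,\infty)$, put $S_sf(\alpha):=\mathbb{E}[f(A_s)+T\ell_s]$. This is the solution of~\eqref{eq:heat} in $\alpha>a$, bounded for $s\le1$, with initial value $f$ and slope $-T$ at $\alpha=a$. In the variable $z$ it solves the Neumann problem for the heat equation outside a disc, so it is continuous up to $s=0$, and smooth up to $\alpha=a$ for $s>0$. The operators $S_s$ preserve order and commute with the addition of constants.

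\begin{lem}\label{lem:step} For $0\le m<n<1$ there holds, on $[a,\infty)$,
$$
S_{n-m}\big[Z(\cdot,m)\vee q(m)\big]\le Z(\cdot,n)\le S_{n-m}\big[Z(\cdot,m)\vee q(n-)\big]\,.
$$
\end{lem}

\pf Let $\theta(\alpha,r):=\alpha+2e^{a-\alpha}+\lambda r$, with $\lambda>0$ so large that $\Hop\theta>0$ for $\alpha\ge a$. Note that $\partial_\alpha\theta(a,r)=-1$ and that $\theta\to\infty$ as $\alpha\to\infty$.

For the lower bound, let $\zeta(\cdot,r):=S_{r-m}Z^+(\cdot,m)-\ve\theta$. If $Z-\zeta$ were negative somewhere in $[a,\infty)\times(m,n]$, it would attain a negative minimum at some point $(\alpha_*,r_*)$ of this set. If $\alpha_*=a$, extend $\zeta$ smoothly across $\alpha=a$. The point is still a local minimum relative to $\{r\le r_*\}$, because $\partial_\alpha Z=-T<\partial_\alpha\zeta$ for $\alpha$ slightly smaller than $a$. In either case $\Hop\zeta<0$ contradicts Lemma~\ref{lem:dual}{\it (ii)}. Let $\ve\to0$ and use $Z^+(\cdot,m)\ge Z(\cdot,m)\vee q(m)$.

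For the upper bound, let
$$
\zeta(\cdot,r):=S_{r-m}\big[Z^+(\cdot,m)\vee q(n-)\big]+\ve\theta+\frac\ve{n-r}\,.
$$
If $Z^+-\zeta$ were positive somewhere in $[a,\infty)\times[m,n)$, it would attain a positive maximum at a point with $m<r_*<n$. Moreover $\alpha_*>a$, because $\partial_\alpha\zeta<-T$ at $\alpha=a$. At that point $Z^+>q(n-)\ge X_{r_*+}(0)$, and $Z^+>X_{r_*+}(T)-(\alpha_*+r_*)T$ by Lemma~\ref{lem:final}. So $Z^+>O$ there, and $\Hop\zeta>0$ contradicts Lemma~\ref{lem:dual}{\it (i)}.

Letting $\ve\to0$ and then $r\uparrow n$, we obtain the upper bound with $Z^+(\cdot,m)$ in place of $Z(\cdot,m)$. For $m=0$ this is the claim. For $m>0$, apply it from a rank $m'<m$, and use that $Z^+(\cdot,m')\to Z(\cdot,m)$ uniformly as $m'\uparrow m$.\fine

\n{\it Proof of Theorem~\ref{thm:lin}.} Given $\ve>0$, choose $0=m_0<\dots<m_k=m$ such that $q(m_{j+1}-)-q(m_j)\le\ve$ for all $j$. Define
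$$
W_0:=q(0)\,,\qquad\qquad W_{j+1}:=S_{m_{j+1}-m_j}\big[W_j\vee q(m_j)\big]\,.
$$
By Lemma~\ref{lem:step} and induction, $W_j\le Z(\cdot,m_j)\le W_j+\ve$.

By dynamic programming, $W_k$ is the supremum in~\eqref{eq:stop} restricted to stopping times with values in $\{m-m_j\,;\,0\le j<k\}$. Rounding an arbitrary $\tau$ up to this grid does not decrease $\ell_\tau$, and it decreases $q(m-\tau)$ by at most $\ve$. So the right side of~\eqref{eq:stop} also lies between $W_k$ and $W_k+\ve$, and the formula follows.

The formula shows that $Z(\alpha,m)$ is nondecreasing in $m$ for fixed $\alpha\ge a$. By Theorem~\ref{thm:heat}{\it (i)}, we get $X_n(t)-X_m(t)\ge(n-m)t$ for $m<n$, which is the density bound.\fine

\subsection{The cost of foresight}\label{sec:loss}

We finally prove Theorem~\ref{thm:loss}, with $g$ and $\psi$ as in {\bf (H)}. Let $J^m$ be the functional~\eqref{eq:cost} with $M$ replaced by the constant $m$, and let $Y_m$ minimize it among the paths starting at $X_m(0)$. Every minimizer solves
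\begin{equation}\label{eq:frozen}
\ddot y=\partial_xg(t,y)\,,\qquad\qquad\dot y(T)=m-\psi'(y(T))\,.
\end{equation}
For $m<n$ we have
$$
J^m(Y_m\wedge Y_n)+J^n(Y_m\vee Y_n)=J^m(Y_m)+J^n(Y_n)-(n-m)(Y_m-Y_n)_+(T)\,,
$$
so $Y_m\wedge Y_n$ also minimizes $J^m$. If it touched $Y_n$ at an interior time, these two ordered solutions of the same differential equation would coincide. The final conditions in~\eqref{eq:frozen} exclude this.

Hence $Y_m<Y_n$ on $(0,T)$. So $Y_m$ has rank $m$ in the crowd $\nu$, and
$$
\Lambda(m)=J^m(X_m)-J^m(Y_m)\,.
$$
The left side of~\eqref{eq:var} is the first variation of $J^m$ at $X_m$. It is nonzero for a.e.\ $m$, and then $\Lambda(m)>0$.

In the linear case, $Y_m(t)=X_m(0)+(a+m)t$ and $\Lambda(m)=\frac12\int(\alpha-a)^2$, where $\alpha$ is the control of $X_m$. The upper bound is contained in~\eqref{eq:lincost}. With $d:=X_m(0)-q(0)$, \eqref{eq:lincost} also gives
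$$
J(X_m)-J(X_{0+})=\Lambda(m)-amT-ad\,.
$$
If $\mu_0$ is a Dirac mass, both paths are optimal from the same point, so $\Lambda(m)=amT$. In general, for $T\ge1$, apply Lemma~\ref{lem:ahead}{\it (i)} to $X_{0+}$ with $\sigma=X_m-d\,(1-t)_+$ and $\beta=\alpha+(1+d)\one_{[0,1]}$. Since $\int_0^1\alpha\le a+\sqrt{2aT}$ by~\eqref{eq:lincost}, we get
$$
J(X_{0+})-J(X_m)\le(1+d)\big(a+\sqrt{2aT}\big)+\tfrac12(1+d)^2\,,
$$
which yields the lower bound.\fine

\section{Extensions and open problems}\label{sec:fine}

\subsection{Effort depending on the position}

For a radial crowd in the plane, Newton's theorem shows that the repulsion $-\kappa\xi/|\xi|^2$ generates the velocity $\kappa Mx/|x|^2$, where $M$ is now the mass within distance $|x|$ of the origin. In the variable $s=|x|^2/2$, the effort of a radial motion is $\frac12h(s)|\dot s-\kappa M|^2$, with $h(s)=1/(2s)$. This motivates the following extension, in which $h$ has to be truncated near the origin and at infinity.

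\begin{thm} Let $h\in C^2(\R)$ be nonincreasing, with $1/C\le h\le C$. Theorems~\ref{thm:wp} and~\ref{thm:comp} remain true if the quadratic term in~\eqref{eq:cost} is multiplied by $h(\gamma)$.
\end{thm}

\pf Lemma~\ref{lem:order} is unchanged. Lemma~\ref{lem:ahead}{\it (i)} holds with $\frac12h(\sigma)\beta^2$, since $h(y)\le h(\sigma)$. Part {\it (ii)} then holds with $b=a/C$ in place of $a$, because $\frac12h\,(b+\alpha)<a$ when $\alpha<b$.

In Lemma~\ref{lem:key}, the integrand of $I_{m,n}$ becomes
$$
w(m)h(U_m)(n-\dot U_m)+w(n)h(V_n)(\dot V_n-m)\,.
$$
On $S_{m,n}$ we have $nh(U_m)\le nh(V_n)$. Moreover $\int_{S_{m,n}}\big(h(U_m)\dot U_m-h(V_n)\dot V_n\big)dt\ge0$, because a primitive of $h$ is increasing. So the estimate of $I_{m,n}$ holds with the extra positive factor $h(V_n)$ under the integral.

In subsection~\ref{sec:exist}, the momentum $p=h(\gamma)\alpha$ replaces $\alpha$. It satisfies $\dot p=-p\,\partial_xF_\ve+\partial_xg+\frac12h'\alpha^2\le-p\,\partial_xF_\ve$ and $p(T)\ge a$, and the rest of the argument is the same.\fine

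\subsection{Open problems}

The one--way assumption gives the sign of the control, which is the diffusion coefficient in~\eqref{eq:heat}. When pedestrians can reverse direction, the equation for the paths becomes forward--backward parabolic in the rank, and we do not know whether the equilibrium is still unique.

With a finite sensory radius, the drift is no longer a function of the rank alone. Theorem~\ref{thm:wp} shows that the influence of those in front disappears as the cut--offs are removed, but it gives no rate.

Finally, our uniqueness result concerns crowds that depend on one variable. In the plane, pedestrians may overtake sideways. It is open whether data independent of the transversal coordinate admit equilibria that break this symmetry, for instance by forming lanes.

\end{document}
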